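# Multi-Domain Causal Discovery Among Random Vectors: A Sharp Threshold for Bijective Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal discovery from domains that share their causal mechanisms and differ in their noise distributions. Each variable is a random vector, and each mechanism is an arbitrary smooth function that is bijective in its noise. We ask how many domains are needed for generic noise to identify the causal diagram for all mechanisms at once, as non-Gaussian noise does in linear models. For $d$-dimensional variables the answer is exactly $2d+1$, for every diagram with an edge and for any number of variables. With $2d+1$ domains, the diagram and all counterfactuals are identified unless some noise solves one fixed algebraic differential equation on an open set. Faithfulness is not assumed. With fewer than $2d$ domains, generic noise admits a mechanism with a reversible edge, and with $2d$ domains an open set of noise distributions does. For a Gaussian cause-effect pair with mean shifts, we find all reversible mechanisms at this critical number. Finally, we prove that with $2d+2$ domains the independence test of Jalaldoust, Salehkaleybar and Kiyavash yields a complete discovery algorithm.

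## 1 Introduction

Conditional independence determines a causal diagram only up to Markov equivalence, and only under faithfulness. That assumption is fragile (Uhler et al., 2013), particularly when each node is a group of variables (Wahl et al., 2024). The linear non-Gaussian model avoids both difficulties (Shimizu et al., 2006). Its hypothesis concerns each noise distribution separately, and its conclusion holds for all coefficients, even those tuned to cancel. This guarantee rests on the Darmois–Skitovich theorem, which Ghurye and Olkin (1962) extended to vectors. For additive and post-nonlinear noise, the reversible pairs satisfy differential equations that involve the mechanism as well as the noise (Hoyer et al., 2009; Zhang and Hyvärinen, 2009).

Data from several domains offer another route to identification (Peters et al., 2016; Ghassami et al., 2017). Jalaldoust et al. (2025) take this route for the bijective generation mechanisms (BGM) of Nasr-Esfahany et al. (2023). They show that the normalized vector of conditional densities of a variable is independent of its parents. This statistic makes sense in any dimension. They prove that the resulting test is sound, and they leave open its completeness and the faithfulness that completeness would require.

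Other results give sufficient conditions for scalar variables. Methods based on nonlinear ICA use a number of domains that grows with the number of variables (Hyvärinen et al., 2019; Monti et al., 2019). Montagna (2026) uses three domains, with Gaussian noise and a faithful Jacobian. Montagna and Locatello (2026) remove Gaussianity. They assume faithfulness and a variability condition on the observed scores, and both assumptions involve the mechanisms. In probability theory, Gyotoku (2026) shows that an analytic planar map with a nonsingular web preserves independence for at most a three-parameter family of laws, a bound that takes five domains to exceed. These results do not determine when a condition on the noise alone suffices, or whether a constant number of domains is enough for vectors.

### Contribution

We show that the number of domains is governed by the dimension of one cause-effect pair.

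**Table 1: Identification for all mechanisms, with variables in $\mathbb R^d$**

| Domains | Outcome | Reference |
|---|---|---|
| $m\le 2d-1$ | Fails for generic noise | Theorem 2(a) |
| $m=2d$ | Fails for an open set of noise distributions | Theorem 2(b) |
| $m\ge 2d+1$ | Holds for generic noise | Theorem 1 |
| $m\ge 2d+2$ | Achieved by the test of Jalaldoust et al. | Theorem 4 |

The exceptional noise is specified before the diagram and the mechanisms are chosen, so the mechanisms may be adapted to the noise in any way. The shifts at different nodes may be dependent or identical. Coordinates within one noise vector may also be dependent, which allows confounding inside a node.

Section 2 defines the model. Section 3 states the identification results, and Section 4 gives the algorithm. Proofs are in the appendix.

## 2 Preliminaries

Smooth means $C^\infty$. A prime denotes the Jacobian matrix, and $\partial_i$ denotes the Jacobian with respect to the block $v_i$. For a vector field $Z$, we write $Zg$ for the derivative of $g$ along $Z$.

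**Definition 1 (bijective model).** A bijective model with $m\ge2$ domains consists of assignments
$$V_i\gets f_i(\mathbf{PA}_i,E_i),\qquad V_i,E_i\in\mathbb R^{d_i},\qquad i=1,\dots,n.$$
Each $f_i$ is smooth, and each $f_i(pa_i,\cdot)$ is a diffeomorphism of $\mathbb R^{d_i}$. Under the measure $\mathbb P^k$ of domain $k$, the $E_i$ are independent with smooth positive densities $q_i^k$. The diagram $G$ is acyclic and contains $i\to j$ exactly when $f_j$ is not constant in $v_i$.

We number the nodes in a topological order of $G$. Let $e_j(v)$ be the noise value obtained by inverting $f_j$. Then $i\to j$ exactly when $i\ne j$ and $\partial_ie_j\not\equiv0$.

Let $\Delta R=(R^1-R^m,\dots,R^{m-1}-R^m)$ for $R\in\mathbb R^m$, and let $\mathbf 1$ be the all-ones vector. The *noise family* of node $i$ and its log-ratios are
$$b_i=(\log q_i^1,\dots,\log q_i^m),\qquad \beta_i=\Delta b_i.$$
Write $\log p=(\log p^1,\dots,\log p^m)$ for the observed log-densities. Jacobian factors cancel in ratios, so
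$$L:=\Delta\log p=\sum_{l=1}^n\beta_l(e_l(v)).$$
The sum of the first $t$ terms is denoted by $L_t$.

**Definition 2 (equivalence).** Two bijective models on the same variables are *equivalent* if $\tilde e_i=\chi_i\circ e_i$ for diffeomorphisms $\chi_1,\dots,\chi_n$.

Equivalent models differ only in the labels of their noise values. They have the same diagram and the same counterfactuals.

**Definition 3 (width).** The *width* $w$ of a model is the largest of the numbers $d_i$, over nodes, and $d_i+d_j$, over edges $i\to j$.

A *differential polynomial* $\mathcal P[b]$ is a polynomial, with constant coefficients, in finitely many partial derivatives of $b$ of positive order.

## 3 Identification Result

### 3.1 A Condition on the Noise

Suppose that $Y=f(X,E)$ also has a backward model with noise $U$. Then the map $(X,E)\mapsto(Y,U)$ preserves independence in every domain. We first show that a nontrivial map of this kind forces a differential equation on the law of $E$ alone.

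**Proposition 1.** For all $d\ge1$ and $m\ge d+1$ there is a nonzero differential polynomial $\mathcal P_{d,m}$ with the following property. Let $b:\mathbb R^d\to\mathbb R^m$ be smooth, with $\mathcal P_{d,m}[b]\neq0$ on a dense set, and let $\beta=\Delta b$. Let $(x,e)$ range over an open subset of $\mathbb R^{d_0}\times\mathbb R^d$, where $d_0\ge0$, and put $D=d_0+d$. All functions below are smooth and otherwise arbitrary.

(i) Let $F\subseteq\mathbb R^{m-1}$ be a subspace with $\dim F+d\le m-1$. For a dense set of $e\in\mathbb R^d$, the matrix $\beta'(e)$ is injective and its image meets $F$ only in $0$.

(ii) Let $m\ge D+1$, and let $T:(x,e)\mapsto(y,u)\in\mathbb R^d\times\mathbb R^{d_0}$ be a local diffeomorphism with
$$a(x)+b(e)=c(y)+h(u)+\log|\det T'|\,\mathbf 1.\tag{1}$$
Then at every point, in the coordinates $(y,u)$, either $\partial e/\partial y=0$ or $\partial e/\partial u=0$.

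(iii) If $m\ge D+2$, the same conclusion holds with (1) replaced by $\alpha(x)+\beta(e)=\gamma(y)+\delta(u)$.

(iv) If $m\ge D+2$ and a vector field $\zeta$ satisfies $\zeta\zeta(\alpha(x)+\beta(e))\equiv0$, then $\zeta e\equiv0$.

Part (ii) is a nonlinear counterpart of the Darmois–Skitovich theorem: $E$ cannot depend on both $Y$ and $U$. Nothing is assumed about how $X$ changes across domains. This matters in a network, where $X$ has a conditional law shaped by other mechanisms.

The number $D+1$ has a simple source. A small change of $T$ is a velocity field with $D$ components, and each domain imposes one continuity equation on it. With $D+1$ domains the velocity can be eliminated.

**Definition 4 (regular noise).** A noise family $b$ is *regular* if $\mathcal P_{d,m}[b]\ne0$ on a dense subset of $\mathbb R^d$.

**Proposition 2.** Let $N$ be the order of $\mathcal P_{d,m}$.

(a) Let $q^1,\dots,q^m$ be any smooth positive densities. For almost every choice of polynomials $\theta^1,\dots,\theta^m$ of degree at most $N$, the densities proportional to
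$$q^k(e)\exp\big(\theta^k(e)\exp(-|e|^2)\big)$$
form a regular family.

(b) Let each $q^k$ be a mixture of $K\ge\binom{N+d}{d}$ Gaussians with identity covariance. For almost all weights and means, the family is regular.

### 3.2 Identification Above the Threshold

**Theorem 1.** Consider a bijective model with $m\ge w+1$ domains and regular noise families. Every bijective model with the same observed distributions is equivalent to it. In particular, the diagram and all counterfactuals are identifiable.

The competing model need not have regular noise. Neither model needs to be faithful.

### 3.3 Failure Below the Threshold

Call an edge $i\to j$ *essential for reachability* if it is the only directed path from $i$ to $j$. Every diagram with an edge has such an edge.

**Theorem 2.** Fix a diagram $G$, dimensions $d_l$, noise families $b_l$, and an edge $i\to j$ that is essential for reachability. Assume one of the following.

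(a) $m\le d_i+d_j-1$, and each of $\beta_i'$ and $\beta_j'$ has full rank at some point.

(b) $m=d_i+d_j$, and $(b_i,b_j)$ is sufficiently $C^1$-close, on a fixed ball, to the Gaussian pair specified in the proof.

Then there are two bijective models with these noise families and identical observed distributions, such that the first has diagram $G$ and the second contains $j\to i$. In every domain, $V_i$ and $V_j$ are dependent given their other parents in $G$.

The last sentence shows that the reversed edge carries real dependence. The rank condition in (a) is open and dense. The set in (b) contains all small perturbations of the Gaussian pair of the kind used in Proposition 2(a).

**Corollary 1.** Let all variables have dimension $d$, and let $G$ be any diagram with an edge. The least number of domains for which generic noise identifies $G$ for every choice of mechanisms is $2d+1$.

For unequal dimensions, the bound $w+1$ is likewise exact whenever an edge with $d_i+d_j=w$ is essential for reachability.

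### 3.4 Gaussian Case

One domain below the threshold, the exceptions can be listed completely for Gaussian mean shifts.

**Theorem 3.** Let $Y=f(X,E)$ be a bijective model with $X\in\mathbb R^{d_0}$, $Y\in\mathbb R^d$ and $m=d_0+d$ domains. Suppose that $(X,E)$ is Gaussian with the same covariance in all domains and with affinely independent means. A bijective model with causal order $(Y,X)$ fits the same distributions if and only if
$$f(x,e)=g(Ax+e)$$
for a matrix $A$ and a diffeomorphism $g$.

For scalars, a single mean shift therefore orients every mechanism that is not a transformed linear one.

## 4 Algorithm

The statistic $\Gamma_{S\to i}$ of Jalaldoust et al. (2025) is the vector
$$\big(p^1(V_i\mid V_S),\dots,p^m(V_i\mid V_S)\big)$$
divided by the sum of its entries. Their test checks whether $\Gamma_{S\to i}$ is independent of $V_S$. It cannot reject every wrong parent set, since the empty set always passes. It does detect sinks exactly. Call a set of nodes *ancestral* if it contains the parents of its members.

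**Theorem 4.** Let $m\ge w+2$ and let the noise families be regular. Let $A$ be ancestral, $i\in A$ and $S=A\setminus\{i\}$. Suppose that $V_S$ has a smooth positive density in every domain. If $i$ has no child in $A$, then $\Gamma_{S\to i}$ is independent of $V_S$ in every domain. Otherwise it is independent of $V_S$ in no domain.

Assume the stated smoothness of the marginals. Start with $A=\{1,\dots,n\}$ and repeat the following steps until $A$ is empty.

1. Find $i\in A$ for which $\Gamma_{A\setminus\{i\}\to i}$ is independent of $V_{A\setminus\{i\}}$ in the first domain.
2. Return as $\mathbf{PA}_i$ the nodes $j\ne i$ on which this statistic depends as a function of $v_A$.
3. Remove $i$ from $A$.

By Theorem 4, step 1 finds a sink, so $A$ stays ancestral. At a sink the statistic is a one-to-one function of $\beta_i(e_i(v))$. By Proposition 1(i), the derivative $\beta_i'\,\partial_je_i$ vanishes identically only if $\partial_je_i$ does, so step 2 is correct. At the population level, the procedure thus recovers $G$ with at most $n(n+1)/2$ independence tests.

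### 4.1 Limitations

The proof bounds the order of $\mathcal P_{d,m}$, but the bound is large and we have no compact formula for the polynomial. Regularity holds almost surely in the sense of Proposition 2, yet it may be hard to check for a given family. We do not know whether Theorem 4 holds with $w+1$ domains. Our results concern smooth models at the population level, and they do not cover discrete variables or confounding between nodes.

## 5 Conclusion

In bijective models, a generic condition on each noise family can replace faithfulness. For $d$-dimensional variables this is possible exactly when there are at least $2d+1$ domains, and one further domain makes an existing independence test complete. Finite-sample rates and an explicit description of the exceptional noise remain open.

# Appendix

The first lemma is a form of Abel's method of removing unknown functions by differentiation; see Pirio (2006). We will apply it to a linearized equation.

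**Lemma 1.** Let $P$ be a linear differential operator of order at most $r$, with smooth coefficients on a nonempty open set $O\subseteq\mathbb R^D$, that takes $\mathbb R^q$-valued functions to scalar functions. Let $t:O\to\mathbb R^p$ be smooth, with $p\le D$, and let $Z$ be a smooth vector field with $Zt=0$. On some nonempty open subset of $O$ there is an operator with smooth coefficients
$$Q=Z^\rho-\sum_{s<\rho}\lambda_sZ^s,\qquad \rho\le q\binom{r+D}{D},$$
such that $QP(\phi\circ t)=0$ for every smooth $\phi$.

*Proof.* By the chain rule, $P(\phi\circ t)=\omega\cdot(J\phi\circ t)$. Here $J\phi$ lists the derivatives of $\phi$ up to order $r$, and $\omega$ is a smooth vector, independent of $\phi$, with at most $q\binom{r+D}{D}$ entries.

Let $\rho\ge0$ be maximal such that $\omega,Z\omega,\dots,Z^{\rho-1}\omega$ are linearly independent at some point. Near that point, $Z^\rho\omega=\sum_{s<\rho}\lambda_sZ^s\omega$ with smooth $\lambda_s$. Since $Z$ annihilates functions of $t$, we get $QP(\phi\circ t)=(Q\omega)\cdot(J\phi\circ t)=0$. ∎

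**Lemma 2.** Let $W$ have a positive density on $\mathbb R^D$. Let $\Lambda$ be smooth and let $\pi:\mathbb R^D\to\mathbb R^p$ be a smooth submersion. If $\Lambda(W)$ and $\pi(W)$ are independent, then $\operatorname{rank}\Lambda'\le D-p$ everywhere.

*Proof.* By independence, the law of $\Lambda(W)$ is carried by $C=\Lambda(\pi^{-1}(s))$ for some $s$. This set is a smooth image of a manifold of dimension $D-p$.

Suppose the rank exceeds $D-p$ somewhere. Choose a linear map $\ell$ into $\mathbb R^{D-p+1}$ such that $\ell\Lambda$ is a submersion on a nonempty open set $O$. The set $\ell(C)$ is Lebesgue null, so its preimage in $O$ is null. Yet $\ell\Lambda(W)\in\ell(C)$ almost surely, and $O$ has positive probability. This is a contradiction. ∎

### Proof of Proposition 1

We construct one nonzero polynomial for (i), and one for each of (ii)–(iv) and each of the finitely many admissible $d_0$. Each vanishes on a nonempty open set of values of $e$ whenever the corresponding assertion fails. Their product is $\mathcal P_{d,m}$. Since $\Delta$ is onto, a nonzero differential polynomial in $\beta$ is also nonzero in $b$.

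**Part (i).** Choose a linear surjection $\ell:\mathbb R^{m-1}\to\mathbb R^d$ that vanishes on $F$. If (i) fails, then $\det(\ell\beta')=0$ on an open set. By the Cauchy–Binet formula, the $d\times d$ minors of $\beta'$ are linearly dependent there. Hence their Wronskian with respect to the first coordinate of $e$ vanishes there.

This Wronskian is a nonzero differential polynomial. To see this, take $\beta^k(e)=\exp(\lambda_k\cdot e)$ with $\lambda_k=(2^k,2^{2k},\dots,2^{dk})$. Each minor is a nonzero Vandermonde multiple of an exponential. The rates in the first coordinate are sums of distinct powers of two, so they are all different.

**Parts (ii)–(iv).**

*Step 1: a common form.* In (ii), put $q=m$, $B=b$ and $\epsilon=1$. In (iii) and (iv), put $q=m-1$, $B=\beta$ and $\epsilon=0$. In every case $q\ge D+1$. If the assertion fails, then on some open set
$$\mathcal R:=a(x)+B(e)-H\circ T-\epsilon\log|\det T'|\,\mathbf 1=0,\tag{2}$$
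where $T$ and $H$ are as follows.

- In (ii) and (iii), $H=c(y)+h(u)$, and both $\partial e/\partial u$ and $\partial e/\partial y$ are nonzero. In the coordinates $(y,u)$, choose a coordinate field $Z_2$ in a $u$-direction and a coordinate field $Z_3$ in a $y$-direction, with $Z_2e\ne0$ and $Z_3e\ne0$.
- In (iv), take a point where $\zeta e\ne0$ and choose coordinates $T=(y,u)\in\mathbb R^{D-1}\times\mathbb R$ with $\zeta=\partial/\partial u$. Then $H=c(y)+u\,h(y)$. Put $Z_2=Z_3=\zeta$.

In the coordinates $(x,e)$, let $Z_1$ be a coordinate field in an $e$-direction. Thus $Z_1,Z_2,Z_3$ annihilate the arguments of $a,c,h$, respectively. After shrinking the open set, each $Z_le$ is nowhere zero.

*Step 2: the polynomial.* Define
$$r_0=1,\qquad r_l=r_{l-1}+q\binom{r_{l-1}+D}{D},\qquad N=r_3+2.$$
Let $\mathcal J$ be the set of polynomial tuples $(a,B,c,h,T)$ of degree at most $N$ with $B(0)=0$, $T(0)=0$ and $\det T'(0)\ne0$. It is an open subset of a finite-dimensional vector space. Let $\mathrm{pr}$ be the projection onto the vector space $\mathcal J_B$ of its $B$-components.

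Let $\Theta$ map a tuple to the Taylor coefficients of $\mathcal R$ at $0$ of orders $1,\dots,N-1$. This map is rational, and its denominators are powers of $\det T'(0)$. The set
$$\Sigma=\{\mathbf j\in\mathcal J:\ \Theta(\mathbf j)=0,\ \ \mathrm{pr}(\ker\Theta'(\mathbf j))\ne\mathcal J_B\}$$
is therefore semialgebraic.

A semialgebraic set is a finite union of smooth submanifolds, and its projections are semialgebraic (Bochnak et al., 1998, Chapter 2). On each submanifold of $\Sigma$, the tangent space lies in $\ker\Theta'$, so every point is critical for $\mathrm{pr}$. By Sard's theorem, $\mathrm{pr}(\Sigma)$ is null.

Describe $\mathrm{pr}(\Sigma)$ by sign conditions on finitely many nonzero polynomials. A point of this set at which none of them vanished would be an interior point. Hence their product $\mathcal P$ vanishes on $\mathrm{pr}(\Sigma)$. This polynomial depends only on the dimensions and on the case considered.

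It remains to show that the Taylor polynomials of the solution in Step 1 lie in $\Sigma$ at all points of some open set.

*Step 3: linearization.* Perturb the solution in a direction $(\dot a,\dot B,\dot c,\dot h,\dot T)$, and write $\dot T=T'\eta$. The variation of $H\circ T$ is $\dot H\circ T+\eta(H\circ T)$. The variation of $\log|\det T'|$ is $\operatorname{div}\eta+\eta\log|\det T'|$. Put $g=a(x)+B(e)$. Using (2), we obtain
$$\dot{\mathcal R}=\dot a(x)+\dot B(e)-\dot H\circ T-M\begin{pmatrix}\eta\\ \operatorname{div}\eta\end{pmatrix},\qquad M=\big(g',\ \epsilon\mathbf 1\big).\tag{3}$$
The matrix $M$ has $q$ rows and $D+1\le q$ columns.

*Step 4: removing $\eta$.* Shrink the open set so that $M$ has constant rank, and define an operator $P$ as follows.

- If the rank is less than $q$, choose a smooth nonvanishing row vector $\nu$ with $\nu M=0$, and set $PR=\nu R$.
- Otherwise $M$ is square and invertible, and $\epsilon=1$. Write $M^{-1}R=(R_1,R_2)\in\mathbb R^D\times\mathbb R$, and set $PR=R_2-\operatorname{div}R_1$.

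In both cases $P$ has order at most one and annihilates the last term of (3) for every $\eta$. After shrinking again, there are a constant vector $\kappa$ and a nowhere zero function $\lambda$ such that
$$P(\phi\kappa)=\lambda\phi\quad\text{for all scalar functions }\phi.\tag{4}$$
In the first case, take any $\kappa$ with $\nu\kappa\ne0$. In the second, take $\kappa=\mathbf 1$ and $\lambda=1$.

*Step 5: removing $\dot a,\dot c,\dot h$.* Apply Lemma 1 to $P$ and $Z_1$ to obtain $Q_1$ with $Q_1P\dot a(x)=0$ for all $\dot a$. Apply it to $Q_1P$ and $Z_2$ to obtain $Q_2$, which removes $\dot c$. Apply it to $Q_2Q_1P$ and $Z_3$ to obtain $Q_3$, which removes $\dot h$. In case (iv), this last application uses the operator $R\mapsto Q_2Q_1P(uR)$.

Put $Q=Z_1Q_3Q_2Q_1$. Then $QP$ has order at most $N-1$, and on a nonempty open set $O$,
$$QP\dot{\mathcal R}=QP(\dot B(e))\quad\text{for every perturbation.}\tag{5}$$
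The leading part of $Q$ is $Z_1^{\rho_1}Z_2^{\rho_2}Z_3^{\rho_3}$, for exponents whose sum $\rho$ satisfies $1\le\rho\le N$.

*Step 6: conclusion.* Take any point of $O$ and translate the coordinates so that it and its image under $T$ are $0$. This preserves the form of $H$. Let $\mathbf j$ consist of the Taylor polynomials of degree $N$ of the solution, with the constant term of $B$ dropped. Then $\Theta(\mathbf j)=0$.

Use an element of $\ker\Theta'(\mathbf j)$ as a polynomial perturbation of the smooth solution. The Taylor coefficients that define $\Theta$ depend only on derivatives of order at most $N$. Hence the derivatives of $\dot{\mathcal R}$ of orders $1,\dots,N-1$ vanish at $0$. Adding a constant to $\dot a$ also gives $\dot{\mathcal R}(0)=0$. By (5),
$$QP(\dot B(e))(0)=0\quad\text{for all }\dot B\in\mathrm{pr}(\ker\Theta'(\mathbf j)).$$

Now choose $\xi\in\mathbb R^d$ with $\xi\cdot Z_le(0)\ne0$ for $l=1,2,3$. The polynomial $\dot B=(\xi\cdot e)^\rho\kappa$ lies in $\mathcal J_B$, and (4) gives
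$$QP(\dot B(e))(0)=\rho!\,\lambda(0)\prod_{l=1}^3\big(\xi\cdot Z_le(0)\big)^{\rho_l}\ne0.$$
Therefore $\mathbf j\in\Sigma$. So $\mathcal P[B]$ vanishes on the projection of $O$ to the $e$-space, which is open. ∎

### Proof of Proposition 2

Normalizing constants do not affect $\mathcal P_{d,m}[b]$, so we ignore them.

(a) Fix a rational point $e$. The map from the coefficients of $\theta$ to the derivatives of $b$ at $e$ of orders $1,\dots,N$ is affine and onto. Thus $\mathcal P_{d,m}[b](e)$ is a nonzero polynomial in these coefficients. For almost every $\theta$ it is nonzero at all rational points.

(b) Each mixture is the standard normal density times a positive combination of functions $\exp(\mu\cdot e)$. The derivatives of $\exp(\mu\cdot e)$ at $0$ are the monomials in $\mu$. Hence, for suitable means, the Taylor polynomials of degree $N$ of these functions span all polynomials of degree at most $N$. As the weights vary, the derivatives of $b$ at $0$ then fill an open set.

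So $\mathcal P_{d,m}[b](0)$ is an analytic function of the parameters that is not identically zero, and it is nonzero almost everywhere. Since $\mathcal P_{d,m}[b]$ is analytic in $e$, regularity follows. ∎

### Proof of Theorem 1

We first show that regular noise prevents the contributions of different nodes from cancelling.

**Lemma 3.** Under the assumptions of Theorem 1, for all $t\ge i$ the matrix $\partial_iL_t$ is injective on a dense open set.

*Proof.* Openness is clear. For $t=i$ we have $\partial_iL_i=\beta_i'\,\partial_ie_i$ with $\partial_ie_i$ invertible, so Proposition 1(i) applies with $F=0$.

For $t>i$ we use induction and
$$\partial_iL_t=\partial_iL_{t-1}+\beta_t'(e_t)\,\partial_ie_t.$$
If $t$ is not a child of $i$, the second term is zero. Otherwise $d_i+d_t\le m-1$. Fix $v_1,\dots,v_{t-1}$ at which the first term is injective, and let $F$ be its image. By Proposition 1(i), for a dense set of $v_t$ the image of $\beta_t'(e_t)$ meets $F$ only in $0$. The sum is injective at those points. ∎

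Let a second bijective model have the same observed distributions. Let $i$ be a sink of its diagram, with noise value $u(v)$ and noise family $h$. Then
$$\log p=\tilde c(v_{-i})+h(u(v))+\log|\det\partial_iu|\,\mathbf 1\tag{6}$$
with $\tilde c$ smooth.

*Claim: $i$ is a sink of $G$.*

Suppose not, and let $j$ be the last child of $i$. We reduce to two nodes by fixing the others, an idea used for additive noise by Peters et al. (2014). Write $v=(x,y,s)$ with $x=v_i$ and $y=v_j$, and put $e=e_j(v)$. The first model gives
$$\log p=a(x,s)+b_j(e)+\log|\det\partial_je_j|\,\mathbf 1+r(y,s).\tag{7}$$
Here $\exp a^k$ is the density of $(V_1,\dots,V_{j-1})$ in domain $k$. The term $r$ collects the nodes after $j$, none of which is a child of $i$.

For fixed $s$, both $(x,e)$ and $(y,u)$ are global coordinates. The map $T:(x,e)\mapsto(y,u)$ satisfies
$$|\det T'|=|\det\partial_iu|\,/\,|\det\partial_je_j|.$$
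Comparing (6) and (7) gives (1) with $c=\tilde c-r$.

Since $m\ge d_i+d_j+1$, Proposition 1(ii) applies. In the coordinates $(y,u,s)$, the closed sets $\{\partial e/\partial u=0\}$ and $\{\partial e/\partial y=0\}$ cover the whole space. They are disjoint, because $e$ is a submersion for each $s$. By connectedness, one of them is the whole space. It is not the first, because $i\to j$. Hence, for each $s$, we have $e=\pi(u)$ for a submersion $\pi:\mathbb R^{d_i}\to\mathbb R^{d_j}$.

We exclude this case by a global argument. By Fubini's theorem, for almost every $s$ all the functions $\exp a^k(\cdot,s)$ are integrable. Fix such an $s$. Add the same constant vector to $a$ and $c$ so that the $\exp a^k$ are probability densities. By (1) and a change of variables, so are the $\exp c^k$.

Let $X$ and $E$ be independent with densities $\exp a^m$ and $q_j^m$, and put $(Y,U)=T(X,E)$. By (1), $Y$ and $U$ are independent, and $Y$ has density $\exp c^m$. Define
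$$\alpha=\Delta a,\qquad \gamma=\Delta c,\qquad \psi=\Delta h-\beta_j\circ\pi.$$
Applying $\Delta$ to (1) gives
$$\alpha(x)=\gamma(y)+\psi(u).\tag{8}$$

Let $\theta\in\mathbb R^{m-1}$ have positive entries with sum less than one. By Hölder's inequality, $\mathbb E\exp(\theta\cdot\alpha(X))$ and $\mathbb E\exp(\theta\cdot\gamma(Y))$ lie in $(0,1]$. Let $C$ be an event of positive probability determined by $E=\pi(U)$. Since $X$ is independent of $E$ and $Y$ is independent of $U$, equation (8) yields
$$\mathbb E\big[\exp(\theta\cdot\psi(U))\mid C\big]=\frac{\mathbb E\exp(\theta\cdot\alpha(X))}{\mathbb E\exp(\theta\cdot\gamma(Y))}.$$
The right side does not depend on $C$. A Laplace transform that is finite on an open set determines the law, so $\psi(U)$ is independent of $\pi(U)$.

By Lemma 2, $\operatorname{rank}\psi'\le d_i-d_j<d_i$. Differentiating (8) in $x$ at fixed $y$ shows that $\alpha'=\partial_iL_{j-1}$ is nowhere injective. This holds for almost every $s$, which contradicts Lemma 3. The claim follows.

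*Claim: $e_i$ is a diffeomorphic function of $u$ alone.*

Since $i$ is a sink in both models, comparing its conditional densities gives $\beta_i(e_i(v))=\Delta h(u(v))$. In the coordinates $(u,v_{-i})$, differentiation gives
$$\beta_i'(e_i)\,\frac{\partial e_i}{\partial v_{-i}}=0.$$
The first factor is injective on a dense set, so the second vanishes everywhere. Thus $e_i=\chi(u)$. The map $\chi$ is a diffeomorphism, because $e_i$ and $u$ are both diffeomorphic functions of $v_i$.

Remove node $i$ from both models. The remaining models have the same distributions, and the width has not increased. Induction on $n$ completes the proof. ∎

### Proof of Theorem 2

The construction uses a measure-preserving transformation, as in the single-domain examples of Hyvärinen and Pajunen (1999). Here it must preserve all domains and fit two causal orders.

Let $(x,e)$ denote the values of $(E_i,E_j)$. Put $D=d_i+d_j$ and $\mu^k=q_i^k\otimes q_j^k$, and use $\mu^k$ for both the density and the measure. Let $\Lambda=\beta_i(x)+\beta_j(e)$ and $\Lambda^m=0$, so that $\mu^k=\exp(\Lambda^k)\mu^m$.

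*Claim: after renumbering the scalar coordinates within $x$ and within $e$, there is a compactly supported smooth vector field $Z$ that preserves every $\mu^k$ and satisfies*
$$\int x_1\,(Ze_1)\,d\mu^k\ne0\quad\text{for all }k.\tag{9}$$

*Case (a).* Work on an open set where $\beta_i'$ and $\beta_j'$ have full rank and $\Lambda'$ has constant rank. The kernel of $\Lambda'$ has dimension at least $D-m+1\ge2$. This exceeds the dimensions of both $\ker\beta_i'$ and $\ker\beta_j'$. So the kernel has a nonzero projection to each block, and some pair of coordinates $x_1,e_1$ is linearly independent on it.

The constant rank theorem gives local coordinates $(s,x_1,e_1)$ in which $\Lambda$ depends only on $s$. Let $\varrho$ be the density of $\mu^m$ in these coordinates. Take a nonzero bump function $\phi\ge0$ supported in the chart, and set
$$Z=\varrho^{-1}\big(\phi_{x_1}\partial_{e_1}-\phi_{e_1}\partial_{x_1}\big).$$
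Each field $\exp(\Lambda^k(s))\,\varrho Z$ has zero divergence. Integration by parts shows that the integral in (9) equals $-\int\phi\exp(\Lambda^k)<0$.

*Case (b).* The Gaussian pair is as follows. Domain $m$ is standard normal. One domain halves the variances of both $x_1$ and $e_1$. Each of the other $D-2$ domains shifts the mean of a different remaining coordinate by one.

Up to constants, $\Lambda$ then consists of $-(x_1^2+e_1^2)/2$ and the remaining coordinates, so it is a proper map. Choose a bump function $\phi\ge0$ on $\mathbb R^{D-1}$ with $\phi\circ\Lambda\not\equiv0$. Choose an open ball containing $\Lambda^{-1}(\operatorname{supp}\phi)$.

Define a vector field $J$ by $Jg=\det(\Lambda,g)'$. It has zero divergence by the Piola identity, and $J\Lambda=0$. Put $Z=\phi(\Lambda)J/\mu^m$ on the ball and $Z=0$ outside it. Each $\mu^kZ$ is $J$ times a function of $\Lambda$, so it has zero divergence. The integral in (9) equals $\pm\int x_1^2\,\phi(\Lambda)\exp(\Lambda^k)\ne0$.

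For families that are $C^1$-close to these on the closed ball, $\phi(\Lambda)$ still vanishes near the boundary. The same formula therefore defines a smooth field, and (9) persists by continuity. This proves the claim.

*The reversible pair.* Let $T_t$ be the flow of $Z$, and write $T_t(x,e)=(u,y)$. The pair $(U,Y)=T_t(E_i,E_j)$ has law $\mu^k$ in domain $k$. For small $t$, both $T_t$ and its inverse are uniformly $C^1$-close to the identity. Hence $e\mapsto y(x,e)$ is a diffeomorphism for each $x$, and $u\mapsto x(u,y)$ is a diffeomorphism for each $y$.

If $E_i$ and $Y$ were independent in domain $k$, then $(E_i,Y)$ would have law $\mu^k$. Take a compactly supported smooth function $\chi$ that equals $x_1e_1$ near the support of $Z$. By (9), $\mathbb E^k\chi(E_i,Y)$ has nonzero derivative at $t=0$. So for small $t\ne0$, the variables $E_i$ and $Y$ are dependent in every domain. Fix such a $t$.

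*Embedding in $G$.* Let $\sigma_l$ be the sum of all coordinates of the parents of $l$, omitting $V_i$ when $l=j$. Let $\Phi_\sigma$ be the flow of a nonzero compactly supported field on $\mathbb R^{d_i}$ that vanishes on a ball containing the $x$-projection of $\operatorname{supp}Z$. Define
$$V_i=\Phi_{\sigma_i}(E_i),\qquad V_j=y(V_i,E_j)+\sigma_j\mathbf 1,\qquad V_l=E_l+\sigma_l\mathbf 1\quad(l\ne i,j).$$
This is a bijective model with diagram $G$.

The flow $\Phi$ fixes the ball pointwise and preserves its complement, where $y(x,e)=e$. Therefore $y(V_i,E_j)=y(E_i,E_j)=Y$. The same variables thus satisfy
$$V_j=Y+\sigma_j\mathbf 1,\qquad V_i=\Phi_{\sigma_i}\big(x(U,\ V_j-\sigma_j\mathbf 1)\big).$$
Use these assignments, with noises $U$ and $Y$, in the second model. Once $i\to j$ is deleted, neither $j$ nor its other parents are descendants of $i$. The second diagram is therefore acyclic. It contains $j\to i$, because $E_i$ and $Y$ are dependent.

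Finally, the other parents of $i$ and $j$ are independent of $(E_i,E_j)$. Given these parents, $V_i$ and $V_j$ are invertible functions of $E_i$ and $Y$, respectively, so they are dependent. ∎

### Proof of Theorem 3

Suppose $f(x,e)=g(Ax+e)$. Regress $X$ linearly on $AX+E=g^{-1}(Y)$. The coefficient is the same in all domains, and the residual is independent of $Y$. This gives a backward model.

For the converse we use the following fact. Suppose a smooth map $(s,\tau)\mapsto(s,\phi(s,\tau))$, with $\tau$ scalar and $\partial_\tau\phi\ne0$, carries one nondegenerate Gaussian law to another. Then it is affine. Indeed, $\phi(s,\cdot)$ is a monotone transport between two normal laws whose means are affine in $s$ and whose variances are constant. Its direction of monotonicity does not depend on $s$.

Let a backward model have noise $U$. Put $z=(x,e)$ and $D=d_0+d$. The log-ratio $L$ is an affine function of $z$ of rank $D-1$, so its level sets are lines. Moreover,
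$$L=\gamma(y)+\delta(u),$$
where $\gamma$ and $\delta$ are the log-ratios of $Y$ and $U$.

Work under $\mathbb P^m$. Cramér's theorem (1936) states that independent summands of a Gaussian variable are Gaussian, possibly degenerate. Applying it to linear functionals shows that $\gamma(Y)$ and $\delta(U)$ are Gaussian vectors. Let $F_1,F_2$ be their affine supports, of dimensions $r_1,r_2$. By continuity, $\gamma$ and $\delta$ take values in these spaces. A smooth image of a space of lower dimension is null, so $r_1\le d$ and $r_2\le d_0$. Also $r_1+r_2\ge D-1$.

*Case 1: $r_1+r_2=D$.* The map $\gamma:\mathbb R^d\to F_1$ has no critical point. Otherwise, balls of radius $r$ around such a point would have probability of order $r^d$ and images of volume $o(r^d)$. This contradicts the bounded density of $\gamma(Y)$. The same argument applies to $\delta$.

Thus $z\mapsto(\gamma(y),\delta(u))$ is a local diffeomorphism. It carries one nondegenerate Gaussian law to another and sends each level line of $L$ into the corresponding level line of the sum. By the fact above, it is an affine isomorphism. Hence $\gamma$ is a diffeomorphism and $\gamma(y)$ is affine in $z$.

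*Case 2: $r_1+r_2=D-1$.* The directions of $F_1$ and $F_2$ form a direct sum, so $\gamma(y)$ and $\delta(u)$ are affine functions of $z$. Each level line of $L$ is the product of a fibre of $\gamma$ and a fibre of $\delta$. Hence both maps are surjective submersions with connected fibres. If $r_1=d$, then $\gamma$ is a diffeomorphism, as in Case 1.

Otherwise $r_2=d_0$ and $\delta$ is a diffeomorphism. Let $\tau$ be an affine function of $z$ that is standard normal and independent of $L$. Then $(\gamma,\tau,\delta)$ are independent affine coordinates. For each fixed $\delta$, the map $g_\delta:(\gamma,\tau)\mapsto y$ is a diffeomorphism. Since $Y$ is independent of $U$, it carries the law of $(\gamma,\tau)$ to the law of $Y$.

Fix $\delta_0$. The map $g_\delta^{-1}\circ g_{\delta_0}$ preserves $\gamma$ and the Gaussian law, so it sends $\tau$ to $\pm\tau$. By continuity in $\delta$, it is the identity. Thus $y=g_{\delta_0}(\gamma,\tau)$.

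In all cases $y$ is a diffeomorphic image of $A_1x+A_2e\in\mathbb R^d$ for some matrices $A_1,A_2$. The matrix $A_2$ is invertible because $f(x,\cdot)$ is a diffeomorphism. Taking $A=A_2^{-1}A_1$ gives the stated form. ∎

### Proof of Theorem 4

An ancestral set carries a bijective model of width at most $w$, so we may take $A$ to be the set of all nodes. The statistic $\Gamma_{S\to i}$ is a one-to-one function of
$$\Lambda(v)=L(v)-\gamma_0(v_{-i}),$$
where $\gamma_0$ is the smooth vector of log-ratios of the marginal densities of $V_S$. If $i$ is a sink, then $\Lambda(V)=\beta_i(E_i)$, which is independent of $V_S$. This direction is the soundness result of Jalaldoust et al. (2025).

Suppose that $i$ has a child and that independence holds in some domain. By Lemma 2, $\operatorname{rank}\Lambda'\le d_i$ everywhere. Let $j$ be the last child of $i$, and write $v=(x,y,s)$ and $e=e_j(v)$ as in the proof of Theorem 1.

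By Lemma 3, there is a nonempty open set on which $\partial_ie_j\ne0$ and $\partial_i\Lambda=\partial_iL$ is injective. There $\Lambda$ has constant rank $d_i$. After shrinking the set, the constant rank theorem gives $\Lambda=\delta(u(v))$, with $u\in\mathbb R^{d_i}$ and $\partial_iu$ invertible. Since $L-L_j$ does not depend on $x$, we obtain
$$L_{j-1}(x,s)+\beta_j(e)=\gamma(y,s)+\delta(u),\qquad \gamma=\gamma_0-(L-L_j).\tag{10}$$

Apply Proposition 1(iii) for each $s$. In the coordinates $(y,u,s)$ we have $\partial e/\partial u\ne0$, so $\partial e/\partial y=0$ throughout the open set.

Take the coordinate field of $y_1$ in the coordinates $(y,u,s)$. In the coordinates $(x,y,s)$ it has the form $\partial_{y_1}+\zeta$, where $\zeta$ has only $x$-components. It annihilates $e$, while $\partial_{y_1}e\ne0$, so $\zeta$ vanishes nowhere. Applying this field to (10) gives $\zeta L_{j-1}=\partial_{y_1}\gamma(y,s)$. Consequently,
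$$\zeta\zeta L_{j-1}=0.$$

Call an index $t\ge i$ *ruled* if, on some nonempty open set of values of $(v_1,\dots,v_t)$, there is a nowhere vanishing field $\zeta$ with only $v_i$-components and $\zeta\zeta L_t=0$. Fixing $v_j,\dots,v_n$ above shows that $j-1$ is ruled. Let $t$ be the least ruled index, with field $\zeta$.

If $\zeta e_t\equiv0$, then $t>i$, because $\partial_ie_i$ is invertible. In that case $\zeta\zeta L_{t-1}=0$, and fixing $v_t$ shows that $t-1$ is ruled. This contradicts minimality.

Hence $\zeta e_t\ne0$ at some point, so $t$ is $i$ or a child of $i$. Fix all variables other than $v_i$ and $v_t$ at that point. If $t>i$, use the coordinates $(x,e)=(v_i,e_t)$. If $t=i$, use $e=e_i$ alone, with $d_0=0$. In both cases $L_t=\alpha(x)+\beta_t(e)$ on a space of dimension at most $w\le m-2$. Proposition 1(iv) now gives $\zeta e_t=0$, a contradiction. ∎
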